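# ODDS: The Price of Reference-Only Learning in Two-Sample Testing against Linear Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-only two-sample tests, such as LOTTERY, learn scores and weights from abundant reference data and use the query batch for testing alone. We determine how many query points they need to detect a change of more than $\epsilon$ in the probability of some halfspace of $\mathbb R^d$, for fixed $d$ and fixed error probabilities. A train–test split needs $O(\epsilon^{-2})$. A weighted sum of squared score means needs order $\epsilon^{-2}\log^{3/2}(1/\epsilon)$ for $d=2$ and $\epsilon^{-1-d/2}$ for $d\ge3$. This lower bound holds for any number of scores, any reference-only weights and any amount of reference data, with no moment assumptions. We construct scores that attain it for every reference distribution with a density and every such alternative. We also determine what a higher-degree aggregation rule can gain. For even degree $q<d$ and bounded density ratios, the optimal query size is of order $\epsilon^{-1-d/q}$. A logarithmic loss remains at $q=d$, and the rate of splitting is recovered when $q>d$.

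## 1 Introduction

Monitoring a deployed model often comes down to a two-sample test in which a large reference sample is on file and query points are expensive. Tian et al. (2026) proposed LOTTERY for this setting. It learns scalar scores, called reference-dependent representations (RDRs), from the reference sample. It then adds their squared batch means, with weights also computed from the reference sample, and calibrates by pooled permutation. The test has finite-sample level and is consistent when one of its RDRs is. These guarantees do not say how many query points are needed, or how much better RDRs and weights could achieve.

**Related works.** Against smooth alternatives, minimax rates are attained by kernel tests (Li & Yuan, 2024; Schrab et al., 2023) and by split classifier tests (Gerber, Han & Polyanskiy, 2023), so that benchmark does not separate the two approaches. Gerber, Jiang, Polyanskiy & Sun (2023) compare the halfspace and energy distances with total variation. Bun et al. (2026) study unrestricted tests against bounded classes of distinguishers. The suboptimality of chi-square-type tests for some non-Hilbertian separations is classical (Ingster & Suslina, 2003).

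Low-degree bounds for statistics involving a few samples at a time (Brennan et al., 2021) control a signal-to-noise ratio, which does not by itself control power. The closest bound on power that we know is due to Diakonikolas et al. (2025). It treats thresholded polynomials in the coordinates of high-dimensional Gaussian data, and allows growing degree. An RDR need not be a polynomial, so that result does not cover the tests studied here. To our knowledge, the lower bounds and the matching distribution-free rates below are new.

**The cost of not looking at the query.** We consider shifts that a linear probe can see: some halfspace changes its probability by more than $\epsilon$. A split test finds such a halfspace from part of the query batch. We ask: *can reference-only learning do as well, given unlimited reference data?* The answer is governed by

$$
r_{d,q}(\epsilon)=
\begin{cases}
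\epsilon^{-2}, & q>d,\\
\epsilon^{-2}\log^{2-1/d}(1/\epsilon), & q=d,\\
\epsilon^{-1-d/q}, & q<d,
\end{cases}
$$

where $q$ is the degree of the aggregation rule. LOTTERY has $q=2$.

**Contributions.** All results are for fixed $d$, $q$ and error probabilities. First, every reference-only test of order $q\ge2$ needs $\Omega(r_{d,q}(\epsilon))$ query points, even if the reference distribution is known to be uniform on the cube. Second, we construct **ODDS** (*Optimal Detection with Dyadic Scores*), a choice of RDRs and weights for LOTTERY. It attains $r_{d,2}(\epsilon)$ whenever the reference distribution has a density. Third, for every even $q$ we attain $r_{d,q}(\epsilon)$ for all reference distributions when the density ratio is bounded. Both constructions use polynomially many reference points in $1/\epsilon$.

**Overview.** Section 2 defines the tests. Section 3 explains the rates informally. Section 4 gives the constructions, and Section 5 states the theorems. Appendix A contains the proofs.

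## 2 Preliminaries

**Asymmetric testing against linear probes.** We observe a reference sample $X=X^{\rm tr}\cup X^{\rm cal}\cup X^{\rm hold}$ from $\mathbb P$ and an independent query batch $Y\sim\mathbb Q^m$, both in $\mathbb R^d$. We test $\mathbb P=\mathbb Q$ against

$$
\Delta(\mathbb P,\mathbb Q):=\sup_H|\mathbb Q(H)-\mathbb P(H)|>\epsilon,
$$

where $H$ ranges over open and closed halfspaces. The level is $\alpha$ and the target power is $1-\beta$, with $0<\alpha<1-\beta<1$. Constants $c,C>0$ may depend on $d,q,\alpha,\beta$, and on the density-ratio bound when there is one. Throughout, $\epsilon$ is sufficiently small in terms of these parameters.

**Reference-only tests.** For a batch $S=(s_1,\dots,s_m)$, LOTTERY's statistic is

$$
T(S)=\sum_{f\in\mathcal F}w_f\Big(\frac1m\sum_{i=1}^m\frac{f(s_i)-\bar f}{\hat\sigma_f}\Big)^2. \tag{1}
$$

Here $\bar f$ is the calibration mean of $f$, and $\hat\sigma_f>0$ is its regularized calibration standard deviation. Our lower bound covers a larger class.

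**Definition 2.1.** A *reference-only statistic of order $q$* has the form

$$
T(S)=\sum_{I\subseteq[m],\ |I|\le q}g_{|I|}\big((s_i)_{i\in I}\big).
$$

The symmetric measurable real functions $g_0,\dots,g_q$ may depend arbitrarily on $X^{\rm tr}$, $X^{\rm cal}$, independent randomness and $\mathbb P$ itself.

Every polynomial of degree at most $q$ in the batch means of RDRs has order $q$. In particular, (1) has order two, including with the uncertainty-guided weights of Tian et al.

**Calibration.** Pooled permutation draws $B$ independent uniform $m$-subsets $S_b$ of $X^{\rm hold}\cup Y$. It rejects when

$$
\hat p=\frac{1+\#\{b:T(S_b)\ge T(Y)\}}{B+1}\le\alpha .
$$

Under the null, exchangeability gives $\Pr(\hat p\le a)\le a$ for every $a$ (Tian et al., 2026, Theorem 6.1). A *reference-only test of order $q$* uses either this rule, or the rule $T(Y)>\tau$ with a reference-only threshold $\tau$ that has level $\alpha$ at $\mathbb P$.

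## 3 Motivation

### 3.1 What a Train–Test Split Achieves

Use half of each sample to find a halfspace with the largest empirical gap. By the Vapnik–Chervonenkis (VC) inequality, its true gap is at least $\epsilon/2$ with probability $1-\beta/2$ once both samples have size $C\epsilon^{-2}$. Hoeffding's inequality then gives a test on the other halves. This standard argument works for all $\mathbb P$ and $\mathbb Q$, and uses a single score.

### 3.2 Why Reference-Only Weights Cannot Match It

The following calculation is heuristic. Perturb the uniform density in a slab of width $\epsilon$, moving mass from one side of a hyperplane to the other. There are about $\epsilon^{-d}$ essentially different slabs, and each perturbation has squared norm about $\epsilon$. The reference sample says nothing about which slab was chosen, so a sum of squares must give weight to all of them. It compares a signal $m\epsilon$ with noise $\epsilon^{-d/2}$. At degree $q$ the signal becomes $(m\epsilon)^{q/2}$, which suggests $m\asymp\epsilon^{-1-d/q}$.

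Two difficulties remain. A heavy-tailed statistic can have high power despite a small signal-to-noise ratio, so the lower bound must avoid moment conditions. Also, a general $\mathbb P$ supplies no nearly orthogonal family of slabs, so the upper bound must learn a substitute.

## 4 Learning Optimal Representations from Reference-Only Samples

### 4.1 Cells

Let $R=2^k$ be the least power of two above $C_0\epsilon^{-d}$, for a large constant $C_0$. We use polynomial partitioning (Guth & Katz, 2015). By the polynomial ham-sandwich theorem, any $t$ finite sets admit a nonzero polynomial of degree at most $Ct^{1/d}$ that is positive on at most half of each set and negative on at most half.

Applying this $k$ times gives polynomials $g_i$ of degree at most $C2^{i/d}$. Each of their $2^k$ strict sign patterns holds at most a fraction $1/R$ of $X^{\rm tr}$. Their product $g$ has degree at most $CR^{1/d}$.

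The *cells* are the connected components of $\{g\ne0\}$, together with the single set $\{g=0\}$. The nonvanishing set of a polynomial of degree $t$ on $\mathbb R^l$ has at most $6(2t)^l$ components (Warren, 1968). Hence there are at most $CR$ cells, and each hyperplane meets at most $CR^{1-1/d}$ of them. Add empty cells so that the total is $2^J$, with $R\le2^J\le CR$. Choose distinct representative points for the cells, taking a point of the cell whenever it is nonempty.

### 4.2 Dyadic Scores and Their Weights

Any $2t$ points in $\mathbb R^d$ have a perfect matching in which every halfspace separates at most $Ct^{1-1/d}$ pairs (Chazelle & Welzl, 1989; Matoušek, 1999, Chapter 5). For $d=1$, match consecutive points.

Match the representatives in this way and merge each matched pair of cells. The union inherits one of the two representatives. Repeating gives nested partitions $\mathcal A_J,\dots,\mathcal A_0$, where $\mathcal A_j$ has $2^j$ members. Related tree decompositions are used for private halfspace counting by Muthukrishnan & Nikolov (2012).

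ODDS is the statistic (1) with RDRs $f=\mathbf 1_A$ for $A\in\mathcal A_j$ and $1\le j\le J$, and with weights

$$
w_f=w_j\,\hat\sigma_f^2,\qquad w_j=2^{j(2-1/d)/3}.
$$

### 4.3 Aggregation of Higher Degree

For even $q$, we learn a chain of increasingly fine nets of halfspaces from the reference sample. We then find a sum of $q$th powers of scores that has small norm and responds to every path through the nets. Its U-statistic is the test statistic. Appendix A.3 gives the construction.

## 5 Theoretical Analysis

We begin with the limit on all choices of scores and weights.

**Theorem 5.1.** *Fix $d\ge1$ and $q\ge2$, and let $\mathbb P$ be uniform on $[0,1]^d$. There is $c>0$ such that the following holds for $m\le c\,r_{d,q}(\epsilon)$, whatever the reference size and $B$. Every reference-only test of order $q$ has power below $1-\beta$ against some $\mathbb Q$ with $\Delta(\mathbb P,\mathbb Q)>\epsilon$ and $1/2\le d\mathbb Q/d\mathbb P\le3/2$.*

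LOTTERY's own statistic can reach this limit.

**Theorem 5.2.** *Fix $d\ge1$. There are constants $M,C$ such that the following holds. Let $m=\lceil Mr_{d,2}(\epsilon)\rceil$ and $B\ge2/\alpha$, and let each part of the reference sample have size at least $C\epsilon^{-5d}$. ODDS with pooled permutation uses $O(\epsilon^{-d})$ RDRs and has level $\alpha$. Its power is at least $1-\beta$ whenever $\mathbb P$ has a Lebesgue density and $\Delta(\mathbb P,\mathbb Q)>\epsilon$.*

The lower bound is also attained at every even degree.

**Theorem 5.3.** *Fix $d\ge1$, an even $q\ge2$ and $\rho\ge3/2$. There are constants $M,C$ such that the following holds. Let $m=\lceil Mr_{d,q}(\epsilon)\rceil$ and $B\ge2/\alpha$, and let each part of the reference sample have size at least $\epsilon^{-C}$. There is a polynomial of degree at most $q$ in the batch means of finitely many RDRs, computed without knowledge of $\mathbb P$, whose pooled permutation test has level $\alpha$. Its power is at least $1-\beta$ whenever $\mathbb Q\le\rho\,\mathbb P$ and $\Delta(\mathbb P,\mathbb Q)>\epsilon$.*

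**Discussion.** For example, when $d=10$, the best possible LOTTERY needs order $\epsilon^{-6}$ query points, while a split needs order $\epsilon^{-2}$. Degree four improves this to $\epsilon^{-7/2}$ for bounded density ratios. Degree twelve is the first even degree with no loss in rate.

The obstruction is a rule of bounded degree fixed before the query arrives. Theorem 5.1 does not cover a maximum over many scores, or a kernel tuned on the query. It is a worst-case statement as $\epsilon\to0$, so it does not conflict with the experiments of Tian et al. Our tests are tuned to $\epsilon$, and that of Theorem 5.3 also to $\rho$. We have not optimized their reference size or running time.

## 6 Conclusion

Against linear probes, the best reference-only sum of squares matches the rate of a train–test split only in dimension one. It loses a factor $\log^{3/2}(1/\epsilon)$ in dimension two and $\epsilon^{1-d/2}$ above. For bounded density ratios, an even-degree rule closes the gap exactly when its degree exceeds the dimension. We leave open the optimal rate for odd degrees, and for unbounded density ratios when $q\ge4$.

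## A Proofs of Theoretical Analysis

### A.1 Detailed Proofs of Theorem 5.1

We couple a null batch with an alternative batch so that an order-$q$ function rarely changes sign. Write $x_I=\prod_{j\in I}x_j$, and let $\xi$ be uniform on $\{\pm1\}^m$. The first lemma is known.

**Lemma A.1.** *For every $q$ and $\gamma>0$ there are $h<\infty$ and $\kappa>0$ with the following property. Every multilinear polynomial $p$ of degree at most $q$ has a decision tree of depth at most $h$ such that*

$$
\Pr(|p(\xi)|<\kappa\sigma)\le\gamma,
$$

*where $\sigma^2$ is the variance of $p$ restricted to the leaf reached by $\xi$.*

This combines Propositions 3.1 and 4.1 of Meka et al. (2016), which build on Diakonikolas et al. (2014). Proposition 4.1 gives a tree of bounded depth at almost all of whose leaves one of two things happens. Either the restriction exceeds a constant multiple of $\sigma$ in absolute value with probability near one, or it is $\tau$-regular, with $\tau$ as small as we wish. In the second case, Proposition 3.1 bounds the probability above by $C_q(\kappa^{1/q}+\tau^{1/(4q+1)})$. If $m$ is below the required depth, query every variable.

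**Lemma A.2.** *Let $b\in[-1,1]^m$ be random and independent of $\xi$. Obtain $\xi'$ by overwriting each $\xi_j$ with $\operatorname{sign}(b_j)$, independently with probability $|b_j|$. Suppose that $\mathbb E|b_j|\le\eta$ for all $j$, and that*

$$
\mathbb E\Big(\sum_{1\le|I|\le q}c_Ib_I\Big)^2\le\eta\sum_Ic_I^2
$$

*for all real coefficients. Then every $p$ of degree at most $q$ satisfies*

$$
\Pr\big(\mathbf 1\{p(\xi)>0\}\ne\mathbf 1\{p(\xi')>0\}\big)\le\gamma+C_{q,\gamma}\,\eta
\qquad\text{for every }\gamma>0.
$$

*Proof.* Take the tree of Lemma A.1 and condition on the leaf reached by $\xi$. This does not affect $b$, the overwriting coins or the free coordinates. Some queried coordinate is overwritten with probability at most $h\eta$.

Let $\tilde p(x)=\sum_Ic_Ix_I$ be the restriction to the free coordinates, so that $\sigma^2=\sum_{I\ne\emptyset}c_I^2$. Put $\zeta=\xi'-b$. Given $b$, the pairs $(\xi_j,\zeta_j)$ are independent and centered, with $\mathbb E\zeta_j^2\le1$ and $\mathbb E\xi_j\zeta_j=1-|b_j|$. Expand

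$$
\tilde p(\xi')-\tilde p(\xi)=\sum_{I\ne\emptyset}c_I(\zeta_I-\xi_I)+\sum_I\zeta_I\sum_{\emptyset\ne I',\ I'\cap I=\emptyset}c_{I\cup I'}\,b_{I'} .
$$

Within each sum, the terms indexed by different $I$ are orthogonal given $b$. Since $\mathbb E[(\zeta_I-\xi_I)^2\mid b]\le2\sum_{j\in I}|b_j|$, the first sum has second moment at most $2q\eta\sigma^2$. By the hypothesis on $b$, the second has second moment at most $2^q\eta\sigma^2$.

If $\sigma=0$, the restriction is constant. Otherwise it changes by at least $\kappa\sigma$ with probability at most $2(2q+2^q)\eta/\kappa^2$. Averaging over leaves and applying Lemma A.1 finishes the proof. ∎

Below, $\circ$ is the entrywise product and $\|\cdot\|$ is the operator norm.

**Lemma A.3.** *Let $\delta_1,\dots,\delta_N$, with $N\ge3$, have $\mathbb P$-mean zero and satisfy $|\delta_u|\le1/2$. Put $d\mathbb Q_u=(1+\delta_u)\,d\mathbb P$ and $\Gamma_{uu'}=\int\delta_u\delta_{u'}\,d\mathbb P$. Define*

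$$
\lambda_0=\sup_x\frac1N\sum_u|\delta_u(x)|,\qquad
\lambda_l=\frac{\|\Gamma^{\circ l}\|}N\quad(l\ge1),
$$

$$
\bar\eta=m^q\lambda_q+(\log N)^q\sum_{l=0}^{q-1}m^l\lambda_l .
$$

*For every $\gamma>0$, the average power of any reference-only test of order $q$ over the $\mathbb Q_u$ is at most $\alpha+2(\gamma+C'_{q,\gamma}\bar\eta)^{1/2}$.*

*Proof.* **The coupling.** Independently draw a uniform $u\in[N]$ and points $Z_j^+,Z_j^-\sim\mathbb P$ for $j\le m$. Put $b_j(u)=\delta_u(Z_j^+)-\delta_u(Z_j^-)$, and form $\xi'$ as in Lemma A.2. Set $Y_j=Z_j^{\xi_j}$ and $Y_j'=Z_j^{\xi'_j}$. Then $Y\sim\mathbb P^m$. For bounded $f$,

$$
\mathbb E[f(Y_j')\mid u]=\int f\,d\mathbb P+\tfrac12\mathbb E\big[(f(Z_j^+)-f(Z_j^-))\,b_j(u)\mid u\big]=\int f\,d\mathbb Q_u ,
$$

so $Y'\sim\mathbb Q_u^m$ given $u$.

View $b_j$ and the entrywise products $b_I$ as vectors in $\mathbb R^N$. Given $Z$, the hypotheses of Lemma A.2 hold with

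$$
\eta=2\lambda_0+\sum_{t=1}^q\eta_t,\qquad \eta_t=\frac1N\Big\|\sum_{|I|=t}b_Ib_I^\top\Big\|.
$$

**The mean of $\eta$.** Color the indices independently and uniformly with $t$ colors. Let $G_i$ be the sum of $b_jb_j^\top$ over the indices of color $i$. A $t$-set receives all colors with probability $t!/t^t$. By Jensen's inequality, $\eta_t$ is at most $t^t/t!$ times the average of $\|G_1\circ\dots\circ G_t\|/N$ over colorings.

Fix a coloring. For $(i,l)\ne(0,0)$ define

$$
V_{i,l}=\frac1N\,\mathbb E\big\|G_1\circ\dots\circ G_i\circ(2m\Gamma)^{\circ l}\big\|,
$$

and put $V_{0,0}=2\lambda_0$. We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1): independent positive semidefinite $N\times N$ matrices $A_j$ with $\|A_j\|\le a$ satisfy

$$
\mathbb E\Big\|\sum_jA_j\Big\|\le2\Big\|\sum_j\mathbb EA_j\Big\|+a\log N.
$$

Condition on the points of colors below $i$, and let $\Omega=G_1\circ\dots\circ G_{i-1}\circ(2m\Gamma)^{\circ l}$. An empty product is the all-ones matrix. By the Schur product theorem, $\Omega$ is positive semidefinite. The matrix $G_i\circ\Omega$ is a sum of at most $m$ independent terms $\operatorname{diag}(b_j)\,\Omega\,\operatorname{diag}(b_j)$. Each has mean $2\Gamma\circ\Omega$ and norm at most $\|\Omega\|$. For the empty product, its norm is $\|b_j\|_2^2\le2\lambda_0N$. Hence

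$$
V_{i,l}\le2V_{i-1,l+1}+(\log N)V_{i-1,l}.
$$

Iterating gives $V_{t,0}\le C_q\sum_{l=0}^t(\log N)^{t-l}m^l\lambda_l$. Therefore $\mathbb E\eta\le C_q\bar\eta$.

**The test.** Let $G$ be any sum of functions of at most $q$ query points each. Given $Z$, the map $\xi\mapsto G(Y)$ is a polynomial of degree at most $q$. By Lemma A.2,

$$
\Pr\big(\mathbf 1\{G(Y)>0\}\ne\mathbf 1\{G(Y')>0\}\big)\le\varrho:=\gamma+C'_{q,\gamma}\bar\eta .
$$

We may assume $\varrho\le1$. Condition on the reference data and the test's randomness, including the index sets of the $S_b$. Taking $G=T(Y)-\tau$ bounds the power of a threshold test by $\alpha+\varrho$.

For pooled permutation, take $G=T(Y)-T(S_b)$ for each $b$. The two coupled $p$-values then satisfy $\mathbb E|\hat p-\hat p'|\le\varrho$. By Markov's inequality,

$$
\Pr(\hat p'\le\alpha)\le\Pr(\hat p\le\alpha+\sqrt\varrho)+\sqrt\varrho\le\alpha+2\sqrt\varrho. \qquad ∎
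$$

*Proof of Theorem 5.1.* If $q>d$, take the density $1+4\epsilon\operatorname{sign}(x_d-1/2)$. Its halfspace distance from $\mathbb P$ is $2\epsilon$, and its Kullback–Leibler divergence is at most $16\epsilon^2$. Pinsker's inequality proves the claim for all tests. Assume now that $q\le d$.

**The alternatives.** Let $\psi_0$ be the $d$th derivative of a smooth function supported in $[-1,1]$, chosen so that $\int_0^\infty\psi_0=1$. Then $\int\psi_0=0$ and $|\hat\psi_0(\omega)|\le C\min(|\omega|,|\omega|^{-1})^d$. Define

$$
\psi(y)=\theta\sum_{j\in\mathcal J}2^j\psi_0(2^jy),\qquad\theta=\frac{2\epsilon}{|\mathcal J|},
$$

with the following set of scales.

- If $q<d$, then $\mathcal J$ consists of the largest integer $j$ with $2^{j+1}\epsilon\|\psi_0\|_\infty\le1/2$.
- If $q=d$, then $\mathcal J=\{j:\epsilon^{-1/4}\le2^j\le\epsilon^{-1/2}\}$.

In both cases $|\psi|\le1/2$, $\|\psi\|_1\le C\epsilon$ and $\|\psi'\|_\infty\le C/\epsilon$. The support of $\psi$ lies in $[-1/3,1/3]$.

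Write $x=(z,y)\in[0,1]^{d-1}\times[0,1]$. For $u=(a,a_0)\in U=[0,1/(3d)]^d$, put

$$
\ell_u(z)=\tfrac13+\langle a,z\rangle+a_0,\qquad\delta_u(x)=\psi(y-\ell_u(z)).
$$

Since $\ell_u\in[1/3,2/3]$, each $\delta_u$ has mean zero. The halfspace $\{y>\ell_u(z)\}$ gains probability $2\epsilon$. Integrating over $a_0$ shows that the average of $|\delta_u(x)|$ over $U$ is at most $C\epsilon$ for every $x$.

**Their overlaps.** By Plancherel's theorem,

$$
\Gamma(u,u')=\frac1{2\pi}\int_{\mathbb R}|\hat\psi(\omega)|^2\int_{[0,1]^{d-1}}e^{i\omega(\ell_u(z)-\ell_{u'}(z))}\,dz\,d\omega .
$$

For $k\in\mathbb Z$, let $\Gamma_k$ be the contribution of $2^k\le|\omega|<2^{k+1}$, and let $A_k$ be the supremum of $|\hat\psi|$ there. Since $\hat\psi(\omega)=\theta\sum_j\hat\psi_0(2^{-j}\omega)$,

$$
A_k\le C\theta\,2^{-d\operatorname{dist}(k,\mathcal J)}.
$$

Each $\Gamma_k$ is a positive semidefinite kernel with diagonal at most $CA_k^22^k$. For $v\in L^2(U)$, its quadratic form is at most a constant times

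$$
A_k^2\int_{2^k\le|\omega|<2^{k+1}}\int_{[0,1]^{d-1}}|\hat v(\omega z,\omega)|^2\,dz\,d\omega\le CA_k^2\,2^{k(1-d)}\|v\|_2^2 .
$$

The last step uses the substitution $z\mapsto\omega z$ and Plancherel's theorem.

Schur's inequality states that $\|K\circ K'\|\le\|K\|\sup_uK'(u,u)$ for positive semidefinite kernels. Expand $(\sum_k\Gamma_k)^{\circ l}$. In each term, use the operator norm of a factor with the largest index and the diagonals of the others. Since $\sum_{k'\le k}A_{k'}^22^{k'}\le C\theta^22^k$, for $1\le l\le q$ we obtain

$$
\|\Gamma^{\circ l}\|\le C\theta^{2l-2}\sum_kA_k^22^{k(l-d)}\le C\theta^{2l}\sum_{j\in\mathcal J}2^{j(l-d)}. \tag{2}
$$

Divide $U$ into $N=\lceil\epsilon^{-4d-1}\rceil^d$ equal cubes and round $u$ to their centers. This changes $\delta_u$ and each $\Gamma^{\circ l}$ uniformly by at most $C\epsilon^{4d}$. The resulting finite family therefore has $\lambda_0\le C\epsilon$, and $\lambda_l$ obeys the bound (2). Also, $\log N\le C\log(1/\epsilon)$.

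**Conclusion.** Let $m\le c\,r_{d,q}(\epsilon)$ with $c\le1$.

If $q<d$, then (2) gives $\lambda_l\le C\epsilon^{l+d}$. Thus $m^q\lambda_q\le Cc^q$, and $m^l\lambda_l\le C\epsilon^{d/q}$ for $1\le l<q$.

If $q=d$, then $m\le Cc\,\theta^{-2}|\mathcal J|^{-1/d}$. By (2), $\lambda_d\le C\theta^{2d}|\mathcal J|$, and $\lambda_l\le C\theta^{2l}\epsilon^{1/4}$ for $1\le l<d$. Thus $m^d\lambda_d\le Cc^d$, and the lower terms are at most $C\epsilon^{1/4}$.

In both cases $\bar\eta\le Cc^q+o(1)$ as $\epsilon\to0$. Choose $\gamma$ small, and then $c$ small. Lemma A.3 makes the average power less than $1-\beta$. ∎

### A.2 Detailed Proofs of Theorem 5.2

The level of both our tests follows from exchangeability. Their power rests on the next observation. Let $S_0\sim\mathbb P^m$ be an independent batch, and put $\gamma_0=\alpha\beta/12$.

**Lemma A.4.** *Let an event $\mathcal E$ and a number $\tau$ be determined by $(X^{\rm tr},X^{\rm cal})$. Suppose $\Pr(\mathcal E)\ge1-\beta/2$, and*

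$$
\Pr(T(S_0)\ge\tau\mid\mathcal E)\le\gamma_0,\qquad\Pr(T(Y)<\tau\mid\mathcal E)\le\gamma_0 .
$$

*If $n_{\rm hold}\ge m^2/\gamma_0$ and $B\ge2/\alpha$, then pooled permutation has power at least $1-\beta$.*

*Proof.* A subset $S_b$ contains a query point with probability at most $m^2/n_{\rm hold}$. Otherwise it is distributed as $S_0$. So $\Pr(T(S_b)\ge T(Y)\mid\mathcal E)\le3\gamma_0$. If $\hat p>\alpha$, this comparison holds for more than a fraction $\alpha/2$ of the subsets. By Markov's inequality, that has conditional probability at most $6\gamma_0/\alpha=\beta/2$. ∎

*Proof of Theorem 5.2.* Constants in the estimates below do not depend on $M$.

**Cell probabilities.** Each strict sign pattern in Section 4.1 is an intersection of $k=\log_2R$ positivity sets from a linear space of dimension at most $CR$. Such intersections have VC dimension at most $CR^2$. Since $n_{\rm tr}\ge CR^4$, the VC inequality gives an event $\mathcal E$ of probability at least $1-\beta/2$ on which each sign pattern has $\mathbb P$-mass at most $2/R$. The zero set has mass zero, because $\mathbb P$ has a density.

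Fix a training sample in $\mathcal E$. Every cell has mass at most $2/R$, so $\mathbb P(A)\le C2^{-j}$ for $A\in\mathcal A_j$.

Let $\Phi(x)=(\sqrt{w_j}\,\mathbf 1_A(x))_{j,A}$. Write $\mu$ for its mean under $\mathbb P$ and $\hat\mu$ for its calibration mean. Then $T(S)=\|m^{-1}\sum_i\Phi(s_i)-\hat\mu\|^2$. For a distribution $\nu$, put $D_\nu=\|\int\Phi\,d\nu-\mu\|$. The weights were chosen so that

$$
\Sigma:=\sum_{j=1}^J2^{j(1-2/d)/3}=\sum_{j=1}^Jw_j^22^{-j}=\sum_{j=1}^J\frac{2^{j(1-1/d)}}{w_j}.
$$

Since $2^J\asymp\epsilon^{-d}$, we have $\epsilon^{-2}\Sigma^{3/2}\asymp r_{d,2}(\epsilon)$.

**Signal.** Taking a complement if necessary, choose $H$ with $\mathbb Q(H)-\mathbb P(H)>\epsilon$. Let $H^+\supseteq H$ be the union of the cells meeting $H$. A connected cell that meets both $H$ and its complement meets the boundary hyperplane. So at most $CR^{1-1/d}$ cells meet both sides. For large $C_0$, this gives

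$$
\mathbb P(H^+\setminus H)\le CR^{-1/d}\le\epsilon/2,\qquad(\mathbb Q-\mathbb P)(H^+)\ge\epsilon/2.
$$

For $x\in\mathbb R^d$, let $h_j(x)$ indicate whether $H$ contains the representative of the member of $\mathcal A_j$ containing $x$. The function $h_0$ is constant. By the matching property, $h_j-h_{j-1}$ is nonzero on at most $C2^{j(1-1/d)}$ members of $\mathcal A_j$. The function $\mathbf 1_{H^+}-h_J$ is nonzero only on cells meeting both sides. Hence

$$
\mathbf 1_{H^+}=h_0+\sum_{j=1}^J\sum_{A\in\mathcal A_j}c_A\mathbf 1_A,\qquad\sum_{A\in\mathcal A_j}c_A^2\le C2^{j(1-1/d)}.
$$

Cauchy–Schwarz gives $\epsilon^2\le C\Sigma D_{\mathbb Q}^2$. With $t=\sqrt\Sigma/m$, it follows that

$$
D_{\mathbb Q}^2\ge cMt. \tag{3}
$$

**Noise.** Let $S\sim\nu^m$. For all $x$,

$$
\|\Phi(x)\|^2=W:=\sum_jw_j\le Cw_J\le C2^{J/2}\sqrt\Sigma .
$$

Replacing $\hat\mu$ by $\mu$ changes $T$ by at most $4\sqrt W\|\hat\mu-\mu\|$. This has mean at most $4W/\sqrt{n_{\rm cal}}\le Ct$, since $n_{\rm cal}\ge2^Jm^2$.

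Next, $0\le\langle\Phi(x),\mu\rangle\le C\sum_jw_j2^{-j}\le C\sqrt\Sigma$, and so also $\|\mu\|^2\le C\sqrt\Sigma$. The diagonal part of the statistic centered at $\mu$ is therefore always within $Ct$ of $W/m$. Its remaining part is

$$
U=m^{-2}\sum_{i\ne i'}\langle\Phi(s_i)-\mu,\Phi(s_{i'})-\mu\rangle .
$$

Let $v$ be the Frobenius norm of the covariance of $\Phi$ under $\nu$. Then

$$
\mathbb EU=(1-1/m)D_\nu^2,\qquad\operatorname{Var}U\le4D_\nu^2\,v/m+2(v/m)^2 .
$$

If two points share a member of $\mathcal A_j$ but of no finer partition, their feature inner product is at most $Cw_j$. Thus

$$
v^2\le\mathbb E\langle\Phi(s_1),\Phi(s_2)\rangle^2\le C\sum_jw_j^2\sum_{A\in\mathcal A_j}\nu(A)^2\le C(\Sigma+w_JD_\nu^2).
$$

Since $2^{J/2}\le Cm$, we have $w_J\le Cm^2t$. Hence $(v/m)^2\le C(t^2+tD_\nu^2)$.

Taking $\nu=\mathbb P$, and then $\nu=\mathbb Q$ with (3), gives

$$
\mathbb E|T(S_0)-W/m|\le Ct,\qquad
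\mathbb E\big|T(Y)-W/m-(1-1/m)D_{\mathbb Q}^2\big|\le CM^{-1/4}D_{\mathbb Q}^2 .
$$

For large $M$, Markov's inequality verifies Lemma A.4 with $\tau=W/m+D_{\mathbb Q}^2/4$. The requirements $n_{\rm tr}\ge CR^4$, $n_{\rm cal}\ge2^Jm^2$ and $n_{\rm hold}\ge m^2/\gamma_0$ all follow from the stated reference size. ∎

### A.3 Detailed Proofs of Theorem 5.3

The next lemma turns a chain of nets into a polynomial of small norm. It needs no orthogonality between the links of the chain. We identify a symmetric tensor $K$ with the form $K(x)=\langle K,x^{\otimes q}\rangle$, and write $\|K\|_2$ for its Euclidean norm.

**Lemma A.5.** *Let $q$ be even. Consider a rooted tree of depth $J$ with at most $C2^{jd}$ nodes at level $j$. Each node $A$ at level $j\ge1$ carries a vector $g_A$ in a finite-dimensional Euclidean space, with $\|g_A\|^2\le4\cdot2^{-j}$. Let $\mathcal X$ be the set of vectors $x$ for which $\sum_A|\langle x,g_A\rangle|\ge1$ along some path from the root to level $J$. Put*

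$$
a=\frac{d-q}{2q-1},\qquad\Sigma=\sum_{j=1}^J2^{ja}.
$$

*There is a finite sum $K=\sum_\ell f_\ell^{\otimes q}$ with $K(x)\ge1$ on $\mathcal X$ and $\|K\|_2^{2/q}\le C\Sigma^{2-1/q}$.*

*Proof.* We may assume $\mathcal X$ is nonempty. Let $x,x'$ be independent draws from any finitely supported distribution on $\mathcal X$. We first show that

$$
\big(\mathbb E\langle x,x'\rangle^q\big)^{1/q}\ge c\,\Sigma^{-(2-1/q)}. \tag{4}
$$

Assign a witnessing path to each point. Let $\pi_A$ be the probability that the path of $x$ visits $A$, and let $g_j$ be its vector at level $j$. Sums over nodes below include only those with $\pi_A>0$.

Put $c_j=2^{-j(1+a)}$. Define $F_j=c_j/\pi_A$ if the paths of $x$ and $x'$ visit the same node $A$ at level $j$, and $F_j=0$ otherwise. Let $F=\sum_jF_j$.

Write $\mathbf 1_A,\mathbf 1_A'$ for the indicators that the two paths visit $A$. Then

$$
\mathbb E\big[|\langle x,x'\rangle|\mathbf 1_A\mathbf 1_A'\big]
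\ge\big\|\mathbb E[\operatorname{sign}\langle x,g_A\rangle\,x\,\mathbf 1_A]\big\|^2
\ge2^{j-2}\big(\mathbb E[|\langle x,g_A\rangle|\mathbf 1_A]\big)^2 .
$$

Apply Cauchy–Schwarz over the nodes of each level, and then over the levels. Since $\sum_j|\langle x,g_j\rangle|\ge1$, this gives

$$
\mathbb E\big[|\langle x,x'\rangle|F\big]\ge\frac14\sum_j2^{-ja}\big(\mathbb E|\langle x,g_j\rangle|\big)^2\ge\frac1{4\Sigma}. \tag{5}
$$

Let $q'=q/(q-1)\in(1,2]$. For $j\le k$, paths that agree at level $k$ also agree at level $j$. Therefore

$$
\mathbb E\big[F_kF_j^{q'-1}\big]=c_kc_j^{q'-1}\sum_{A\text{ at level }j}\pi_A^{2-q'}\le Cc_k(c_j2^{jd})^{q'-1}=Cc_k\,2^{j(2d-1)/(2q-1)} .
$$

Convexity of $t^{q'}$ and subadditivity of $t^{q'-1}$ give

$$
F^{q'}\le q'\sum_kF_k\Big(\sum_{j\le k}F_j\Big)^{q'-1}\le2\sum_{j\le k}F_kF_j^{q'-1}.
$$

Summing the geometric series in $j$ yields

$$
\mathbb EF^{q'}\le C\sum_kc_k2^{k(2d-1)/(2q-1)}=C\Sigma.
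$$

Hölder's inequality applied to (5) now proves (4).

Let $K_0$ be the point of least norm in the closed convex hull of $\{x^{\otimes q}:x\in\mathcal X\}$. Since $\|\mathbb Ex^{\otimes q}\|_2^2=\mathbb E\langle x,x'\rangle^q$, (4) gives $\|K_0\|_2^{2/q}\ge c\Sigma^{-(2-1/q)}$. Minimality gives $K_0(x)\ge\|K_0\|_2^2$ on $\mathcal X$.

Finally, finite sums $\sum f_\ell^{\otimes q}$ form a closed cone. Indeed, Carathéodory's theorem bounds the number of terms, and $\sum\|f_\ell\|^q$ is a linear functional of the tensor because $q$ is even. So $K=K_0/\|K_0\|_2^2$ has all the stated properties. ∎

*Proof of Theorem 5.3.* **The nets.** Let $J$ be the least integer with $2^{-J}\le\epsilon/(6\rho)$. Write $\mathbb P_{\rm tr}$ and $\mathbb P_{\rm cal}$ for the empirical distributions.

For $1\le j\le J$, take a maximal $2^{-j}$-separated family of halfspaces in the distance $\mathbb P_{\rm tr}(H\triangle H')$. Halfspaces cut out $O(n^d)$ subsets of $n$ points, so the family has at most $C2^{jd}$ members by the packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5).

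Use the empty set as the root. Give each halfspace $H$ at level $j$ a parent $H'$ at level $j-1$ within distance $2^{1-j}$, and attach the function $g_H=\mathbf 1_H-\mathbf 1_{H'}$.

These halfspaces generate a partition $\mathcal A$ with at most $C2^{Jd^2}$ cells. Put

$$
\epsilon_1=\frac1{|\mathcal A|\max(m,2^{J+1})},\qquad\tilde{\mathbb P}(A)=\mathbb P_{\rm cal}(A)+\epsilon_1\quad(A\in\mathcal A).
$$

Let $\mathcal E$ be the event that

$$
\sup_{H,H'}|(\mathbb P_{\rm tr}-\mathbb P)(H\triangle H')|\le2^{-J},\qquad\max_{A\in\mathcal A}|(\mathbb P_{\rm cal}-\mathbb P)(A)|\le\epsilon_1 ,
$$

where $H,H'$ may also be empty. By the VC and Chebyshev inequalities, $\Pr(\mathcal E)\ge1-\beta/2$ when $n_{\rm tr}\ge C4^J$ and $n_{\rm cal}\ge C\epsilon_1^{-2}$. Both sizes are polynomial in $1/\epsilon$. Fix training and calibration samples in $\mathcal E$.

**The statistic.** Work with functions constant on cells, with the inner product of $L^2(\tilde{\mathbb P})$. On each cell, $\mathbb P(A)\le\tilde{\mathbb P}(A)\le\mathbb P(A)+2\epsilon_1$. Hence $\|g_H\|^2\le4\cdot2^{-j}$ at level $j$.

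Take $K=\sum_\ell f_\ell^{\otimes q}$ from Lemma A.5. Its construction uses only the reference data; if its hypotheses fail outside $\mathcal E$, take $K=0$. Put $f^\circ=f-\int f\,d\mathbb P_{\rm cal}$, and define

$$
T(S)=\binom mq^{-1}\sum_{|I|=q}\ \sum_\ell\ \prod_{i\in I}f_\ell^\circ(s_i).
$$

This is a polynomial of degree at most $q$ in the cell frequencies of $S$.

For $\nu\in\{\mathbb P,\mathbb Q\}$, let $\delta_\nu(A)=(\nu(A)-\mathbb P_{\rm cal}(A))/\tilde{\mathbb P}(A)$. Then $\int f^\circ d\nu=\langle f,\delta_\nu\rangle$, so $T$ has mean $K(\delta_\nu)$ under $\nu^m$.

**Signal.** Put $t_0=\|K\|_2\,m^{-q/2}$. Since $\|\delta_{\mathbb P}\|^2\le|\mathcal A|\epsilon_1\le1/m$, we have $0\le K(\delta_{\mathbb P})\le t_0$.

Choose $H$ with $|\mathbb Q(H)-\mathbb P(H)|>\epsilon$. Some halfspace $H_J$ at level $J$ has $\mathbb P(H\triangle H_J)\le2^{1-J}$. Since $|d\mathbb Q/d\mathbb P-1|\le\rho$,

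$$
|\mathbb Q(H_J)-\mathbb P_{\rm cal}(H_J)|\ge\epsilon-\rho2^{1-J}-2^{-J}\ge\epsilon/2 .
$$

The functions on the path to $H_J$ sum to $\mathbf 1_{H_J}$. Thus $2\delta_{\mathbb Q}/\epsilon\in\mathcal X$, and $K(\delta_{\mathbb Q})\ge(\epsilon/2)^q$. As $\epsilon^{-2}\Sigma^{2-1/q}\asymp r_{d,q}(\epsilon)$, Lemma A.5 gives

$$
K(\delta_{\mathbb Q})\ge cM^{q/2}t_0. \tag{6}
$$

**Noise.** Integrating out all but $t$ arguments of the U-statistic kernel under $\nu$ leaves

$$
k_t=\sum_\ell\langle f_\ell,\delta_\nu\rangle^{q-t}(f_\ell^\circ)^{\otimes t}.
$$

We have $\nu\le\rho\tilde{\mathbb P}$ on cells. The map $f\mapsto f^\circ$ has norm at most $3$, so its $t$th tensor power has norm at most $3^t$. Consequently,

$$
\int k_t^2\,d\nu^t\le C\sum_{\ell,\ell'}\big(\langle f_\ell,\delta_\nu\rangle\langle f_{\ell'},\delta_\nu\rangle\big)^{q-t}\langle f_\ell,f_{\ell'}\rangle^t\le CK(\delta_\nu)^{2(1-t/q)}\|K\|_2^{2t/q}.
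$$

The last step is Hölder's inequality, using that $q$ is even. Hoeffding's variance formula for U-statistics yields

$$
\operatorname{Var}_\nu T\le C\sum_{t=1}^qm^{-t}\int k_t^2\,d\nu^t\le C\sum_{t=1}^qK(\delta_\nu)^{2(1-t/q)}\,t_0^{2t/q}.
$$

Therefore $\mathbb ET(S_0)^2\le Ct_0^2$. By (6), $\operatorname{Var}T(Y)\le CM^{-1}K(\delta_{\mathbb Q})^2$. For large $M$, Chebyshev's inequality verifies Lemma A.4 with $\tau=K(\delta_{\mathbb Q})/2$. ∎
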